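\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\it Proof:\/} }{\hfill {\it Q.E.D.}\par\vspace{1ex}}
\newtheorem{thm}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cK}{{\cal K}}

\begin{document}

\title{\bf Capacity Estimates and an ${\cal H}_4$ Lower Bound \\
for Common-Slack Robust ${\cal H}_2$ Control of LFT Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu (arXiv:2602.08137) convexifies robust and gain-scheduled ${\cal H}_2$ synthesis for discrete-time linear fractional transformation (LFT) systems by letting the two Lyapunov matrices of Paganini's analysis condition share one slack matrix. This paper estimates the cost of that step from both sides. For a fixed closed loop and scaling, the squared analysis bound integrates the lengths of the level sets of a function on the unit circle. We prove that the squared bound of the slack condition lies between $(1-\mu^2)/4$ and $5n_d$ times the same integral with length replaced by an explicit capacity. Here $n_d$ is the number of noise inputs, and $\mu<1$ is the scaled small-gain level, which is zero without uncertainty. We also show that every certified bound is at least $(4\pi)^{-1/2}$ times the closed-loop ${\cal H}_4$ norm. For plants sampled with period $h$, under a small-gain and a rank assumption, the best certifiable bound has exact order $h^{1/4}$, while the best analysis bound has order $h^{1/2}$. For a delay line with $n>10$ states, every controller that minimizes the certified bound to within $3/(4n)$ has an ${\cal H}_2$ norm at least $\sqrt n/9$ times the optimum.
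\end{abstract}

\section{Introduction}

Robust ${\cal H}_2$ control aims to exploit the knowledge that a disturbance is white, which an ${\cal H}_\infty$ design discards. References \cite{Pag1,Pag2} gave a frequency-domain test for robust ${\cal H}_2$ performance and a state-space version of it. The state-space test involves two Lyapunov matrices $P_+$ and $P_-$, and it measures performance through their difference. Both multiply the closed-loop matrices, so the usual linearizing change of controller variables is unavailable.

Wu \cite{Wu} removes this obstacle with the slack variable of \cite{OBG,OGB}. One matrix $V$ serves both Lyapunov inequalities, which yields linear matrix inequalities (LMIs) for robust state feedback and for gain-scheduled output feedback. The conditions are sufficient, and two numerical examples in \cite{Wu} compare them favorably with ${\cal H}_\infty$ designs. Their distance from the analysis test is not estimated there.

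It is well known that a shared slack matrix can be conservative \cite{EPA}. Reference \cite{HAP} interprets slack variables through positive realness, and \cite{MBOP} adds a scalar tuning parameter to reduce the loss. Other sources of error have been quantified. Reference \cite{ST} exhibits a gap between the set-based and stochastic notions of robust ${\cal H}_2$ performance, and \cite{LMG} studies the numerical sensitivity of LMIs at short sampling periods. The loss studied here is different from both: it is present without uncertainty and in exact arithmetic. The closest precedent in method is \cite{HKMS}, where dilation theory measures the error of a matricial LMI relaxation. We know of no earlier two-sided estimate for the condition of \cite{Wu}.

This paper provides such an estimate for every closed loop on which the condition is feasible. Fix the scaling. Paganini's bound $\gamma_P$ and the common-slack bound $\gamma_V$ are then governed by the same function $\phi$ on the unit circle:
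\[
\gamma_P^2=\int_0^\infty m\{\phi>t\}\,dt,\qquad
\frac{1-\mu^2}{4}\ \le\ \frac{\gamma_V^2}{\int_0^\infty \cp\{\phi>t\}\,dt}\ \le\ 5n_d .
\]
Here $m$ is normalized arc length, $\cp$ is an explicit capacity, $n_d$ is the number of noise inputs, and $\mu<1$ is the scaled small-gain level. The constants do not depend on the order of the system. With one noise input and no uncertainty, this determines $\gamma_V$ from the Bode magnitude plot within a factor $\sqrt{20}$.

An arc of length $\ell$ has capacity of order $\sqrt\ell$. The slack condition therefore charges a resonance for the square root of its bandwidth, and it certifies an ${\cal H}_4$ bound. A weighted form of this conclusion survives scalar tuning. Two examples show the consequences for design. For sampled plants satisfying a small-gain and a rank assumption, the ratio of the two optimal bounds grows like $h^{-1/4}$ as the period $h$ decreases. For a family of delay lines, accurate minimization of the LMI asymptotically reproduces the uncontrolled response, although the optimal ${\cal H}_2$ norm tends to zero.

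The proofs use several classical ideas. Building a unitary operator from equal Gram matrices is familiar from \cite{Ran}, and the estimates for contractions come from dilation theory \cite{SF}. The kernel of our capacity is that of the local Dirichlet integral \cite{RS}. The repeated projections in the last example are the Zeno effect of \cite{MS}.

{\bf Notations}.
The Euclidean and Frobenius norms are written $|\cdot|$, and $|x|_H^2=x^*Hx$. Operator and Hilbert space norms are written $\|\cdot\|$. Integrals against $m$ are over the unit circle. For a transfer matrix, $\|T\|_s=(\int|T|^s dm)^{1/s}$ for $s=2,4$, and $\|T\|_\infty=\max_{|z|=1}\|T(z)\|$. We put $t_+=\max\{t,0\}$. For a Hilbert space $\cK$, an element of $\cK^n$ is a column of $n$ vectors. Matrices act on such a column by linear combination, and operators on $\cK$ act entrywise, so the two actions commute.

Section~\ref{sec:bounds} defines the two bounds and the capacity. Section~\ref{sec:dual} gives an exact dual formula for $\gamma_V$. The two-sided estimates and the ${\cal H}_4$ bound are proved in Section~\ref{sec:cap}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:conc} concludes.

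\section{Robust ${\cal H}_2$ Performance Bounds}
\label{sec:bounds}

Consider a closed loop with real matrices,
\begin{equation}
\begin{bmatrix}x(k+1)\\ q(k)\\ e(k)\end{bmatrix}
=\begin{bmatrix}A&B_0&B_1\\ C_0&D_{00}&0\\ C_1&D_{10}&0\end{bmatrix}
\begin{bmatrix}x(k)\\ p(k)\\ d(k)\end{bmatrix},\qquad p=\Delta q,
\label{eq:loop}
\end{equation}
where $x\in{\bf R}^n$, $p,q\in{\bf R}^{n_p}$ and $d\in{\bf R}^{n_d}$. The controller has been absorbed into these matrices. Fix a scaling matrix $X>0$ that commutes with the uncertainty, and put
\[
B=B_0X^{1/2},\qquad
C=\begin{bmatrix}X^{-1/2}C_0\\ C_1\end{bmatrix},\qquad
D=\begin{bmatrix}X^{-1/2}D_{00}\\ D_{10}\end{bmatrix}X^{1/2},
\]
\[
M_0(z)=D+C(zI-A)^{-1}B,\qquad M_1(z)=C(zI-A)^{-1}B_1 .
\]
From now on $p$ denotes the scaled input $X^{-1/2}p$.

The common-slack condition asks for symmetric $P_+,P_-,Q$ and a square matrix $V$ such that
\begin{align}
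\begin{bmatrix}
V+V^T-P_\pm&0&(AV)^T&(CV)^T\\
0&I&B^T&D^T\\
AV&B&P_\pm&0\\
CV&D&0&I
\end{bmatrix}&>0,\label{eq:lmi1}\\
\begin{bmatrix}Q&B_1^T\\ B_1&P_+-P_-\end{bmatrix}>0,\qquad \tr Q&<\gamma^2.\label{eq:lmi2}
\end{align}
Let $\gamma_V$ be the infimum of the feasible $\gamma$. For $u=Fx$, these are the conditions of \cite[Theorem 1]{Wu}, with $FV$ as a new variable and after a congruence with $X^{-1/2}$. (The entry $XD_{12}^T$ there is a misprint for $XD_{10}^T$.) The gain-scheduling conditions of \cite[Theorem 2]{Wu} are derived from the same closed-loop inequalities by a change of variables.

Put $H_\pm=P_\pm^{-1}$ and $G=V^{-1}$. The matrix inequalities in (\ref{eq:lmi1}) and (\ref{eq:lmi2}) are equivalent to
\begin{align}
|Ax+Bp|_{H_\pm}^2+|Cx+Dp|^2-|p|^2&<|y|_{H_\pm}^2+2\re\,(x-y)^*Gx,\label{eq:a}\\
|v+B_1d|_{H_+}^2&<|v|_{H_-}^2+d^*Qd\label{eq:b}
\end{align}
for all nonzero $(x,y,p)$ and $(v,d)$. Indeed, (\ref{eq:a}) forces $H_\pm>0$ and $G+G^T>0$. The minimum of its right side over $y$ is $\eta^*(V+V^T-P_\pm)\eta$, where $x=V\eta$, and a Schur complement gives (\ref{eq:lmi1}). Inequality (\ref{eq:b}) says that $Q>0$ and $P_-+B_1Q^{-1}B_1^T<P_+$. By summation over an orthonormal basis, the nonstrict forms of (\ref{eq:a}) and (\ref{eq:b}) also hold for columns of Hilbert space vectors.

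Taking $y=x$ in (\ref{eq:a}) gives the bounded real inequality. Feasibility therefore requires
\begin{equation}
A\ \hbox{is Schur stable},\qquad \mu:=\|M_0\|_\infty<1.
\label{eq:adm}
\end{equation}
Conversely, under (\ref{eq:adm}) let $H>0$ solve the strict bounded real inequality. Then $G=H_+=H$ and $H_-=(1+\epsilon)H$ are feasible for small $\epsilon>0$ and large $Q$. We assume (\ref{eq:adm}) throughout, and regard both bounds as infinite when it fails. Without uncertainty, $\mu=0$. Note also that $\|M_1\|_2\le\gamma_V$, because $H_+$ dominates the observability Gramian and $B_1^TH_+B_1<Q$.

Define $M_P=(I-M_0M_0^*)^{-1/2}M_1$. Completing the square gives, at each frequency,
\begin{equation}
\max_p\ \bigl\{|M_0p+M_1d|^2-|p|^2\bigr\}=|M_Pd|^2.
\label{eq:square}
\end{equation}
Hence the best bound given by the frequency-domain test of \cite{Pag1} for this scaling is
\[
\gamma_P^2=\int|M_P|^2dm=\int_0^\infty m\{|M_P|^2>t\}\,dt .
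\]

For a measurable subset $S$ of the circle and a continuous function $\phi\ge0$, define
\[
\nu_\zeta(S)=\int_S\frac{dm(z)}{|z-\zeta|^2},\qquad
\cp(S)=\int\min\{1,\nu_\zeta(S)\}\,dm(\zeta),
\]
\[
{\cal C}(\phi)=\int_0^\infty\cp\{\phi>t\}\,dt .
\]
The set function $\cp$ is monotone and subadditive, and ${\cal C}$ is monotone and positively homogeneous. By Tonelli's theorem, ${\cal C}(\phi)=\int\phi^\sharp dm$, where
\begin{equation}
\phi^\sharp(\zeta)=\int_0^\infty\min\bigl\{1,\nu_\zeta\{\phi>t\}\bigr\}\,dt
=\min_{\rho\ge0}\Bigl\{\rho+\int(\phi-\rho)_+\,d\nu_\zeta\Bigr\}.
\label{eq:sharp}
\end{equation}
The second equality holds because $\int(\phi-\rho)_+d\nu_\zeta=\int_\rho^\infty\nu_\zeta\{\phi>t\}dt$, and the last integrand is nonincreasing. A measurable minimizer is
\[
\rho(\zeta)=\inf\{t\ge0:\nu_\zeta\{\phi>t\}\le1\}.
\]

These quantities have a signal interpretation. Filling the highest level sets first shows that $\phi^\sharp(\zeta)$ is the largest value of $\int\phi\sigma\,dm$ over spectral densities $\sigma$ of unit power with $\sigma(z)\le|z-\zeta|^{-2}$. Thus ${\cal C}$ treats white noise as an average of spectral lines, and lets an adversary broaden each line under an inverse-square envelope.

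\section{Exact Value of the Common-Slack Condition}
\label{sec:dual}

A {\it test} consists of a complex Hilbert space $\cK$, a unitary operator $Z$ on it, an orthogonal projection $\Pi$ of finite rank, and a column $d\in\cK^{n_d}$ such that the vectors $Z^kd_i$, for all integers $k$ and all $i$, are orthonormal. The last requirement says that $d$ is white noise for the shift $Z$.

\begin{thm}
\label{thm:dual}
Under (\ref{eq:adm}), $\gamma_V^2$ is the maximum of $\|Cx+Dp\|^2-\|p\|^2$ over all tests and all $x\in\cK^n$, $p\in\cK^{n_p}$ satisfying
\begin{equation}
x=\Pi Z(Ax+Bp+B_1d).
\label{eq:test}
\end{equation}
\end{thm}

\begin{proof}
Write $x'=Ax+Bp$. Given a test and a solution of (\ref{eq:test}), put $y=Z(x'+B_1d)$. Let $\cK_0$ be the span of the $d_i$, let $\cK_+$ be the closed span of the $Z^kd_i$ with $k\ge1$, and let $\cK_-=\cK_+^\perp$. Subscripts $\pm$ denote components in $\cK_\pm$, and $v$ denotes the component of $x'$ in $\cK_0$. Since $Z$ maps $\cK_+\oplus\cK_0$ onto $\cK_+$ and $\cK_-\ominus\cK_0$ onto $\cK_-$,
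\[
\|y_+\|_{H_+}^2=\|x'_+\|_{H_+}^2+\|v+B_1d\|_{H_+}^2,\qquad
\|y_-\|_{H_-}^2=\|x'_-\|_{H_-}^2-\|v\|_{H_-}^2 .
\]
Apply the two inequalities (\ref{eq:a}) to $(x_\pm,y_\pm,p_\pm)$, apply (\ref{eq:b}) to $(v,d)$, and add. The terms in $H_\pm$ cancel. The term in $G$ vanishes, because $x=\Pi y$ makes every entry of $x-y$ orthogonal to every entry of $x$. What remains is $\|Cx+Dp\|^2-\|p\|^2\le\tr Q$.

For the converse, minimizing $\tr Q$ subject to (\ref{eq:a}) and (\ref{eq:b}) is a semidefinite program in $(H_+,H_-,G,Q)$. It is strictly feasible and has finite value, so its dual attains the same value \cite{VB}. Write the three optimal dual variables as the Gram matrices of columns $(x_\pm,y_\pm,p_\pm)$ and $(v,d_0)$. We take their entries in three new separable infinite-dimensional spaces, again called $\cK_\pm$ and $\cK_0$.

The Lagrangian is $\tr Q$ plus the left sides minus the right sides of (\ref{eq:a}) and (\ref{eq:b}), evaluated at these columns. Let $[f,g]$ be the matrix of inner products of the entries of $f$ and $g$, and let $[f]=[f,f]$. The coefficients of $Q,H_+,H_-$ and $G$ must vanish:
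\begin{gather*}
[d_0]=I,\qquad [y_+]=[x'_+]+[v+B_1d_0],\qquad [x'_-]=[v]+[y_-],\\
[x_+-y_+,x_+]+[x_--y_-,x_-]=0.
\end{gather*}
The remaining terms give $\gamma_V^2=\sum_\pm\bigl(\|Cx_\pm+Dp_\pm\|^2-\|p_\pm\|^2\bigr)$.

Equality of Gram matrices provides unitary operators $U_+:\cK_+\oplus\cK_0\to\cK_+$ and $U_-:\cK_-\to\cK_0\oplus\cK_-$ with
\[
U_+(x'_+,v+B_1d_0)=y_+,\qquad U_-x'_-=(v,y_-).
\]
On $\cK=\cK_+\oplus\cK_-$ define
\[
Z=(U_+\oplus I)(I\oplus U_-),\qquad d=\bigl(0,U_-^{-1}(d_0,0)\bigr),
\]
and put $x=(x_+,x_-)$, and likewise for $y$ and $p$. Then $Z(x'+B_1d)=y$. The entries of $d$ are orthonormal and lie in $\cK_-$. Those of $Zd$ lie in $\cK_+$, and $Z\cK_+\subset\cK_+$. Hence the $Z^kd_i$ are orthonormal. Finally, $[x-y,x]=0$ says that $x=\Pi y$, where $\Pi$ projects onto the span of the entries of $x$.
\end{proof}

Without $\Pi$, equation (\ref{eq:test}) describes a stationary trajectory driven by white noise. The shared slack matrix gives the adversary one further move: projecting the state onto a subspace after every step.

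\section{Capacity Estimates and the ${\cal H}_4$ Bound}
\label{sec:cap}

We first obtain an estimate whose constants involve no dimension at all. Let $T$ be a continuous matrix function on the circle with $n_d$ columns. A {\it splitting} of $T$ is a measurable decomposition
\begin{equation}
T(z)=\Theta(z)\alpha(\zeta)+(z-\zeta)\beta(z,\zeta)\qquad\hbox{for almost all }(z,\zeta),
\label{eq:split}
\end{equation}
in which $\alpha(\zeta)$ maps ${\bf C}^{n_d}$ into a separable Hilbert space ${\cal E}$, and $\Theta(z)$ is a contraction from ${\cal E}$ into the output space. No analyticity is required. With $|\cdot|$ denoting the Hilbert--Schmidt norm, define
\[
N(T)=\inf\Bigl\{\int|\alpha|^2dm+\iint|\beta|^2dm\,dm\Bigr\},
\]
where the infimum is over all splittings.

\begin{thm}
\label{thm:split}
Under (\ref{eq:adm}), $\ \frac12N(M_1)\le\gamma_V^2\le5N(M_P)$.
\end{thm}

\begin{proof}
{\it Lower bound.} Take a solution of (\ref{eq:a}) and (\ref{eq:b}). Change state coordinates so that $H_+=I$, and set $p=0$. Put
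\[
L=\begin{bmatrix}A\\ C\end{bmatrix},\qquad \delta(x)=|x|^2-|Lx|^2 .
\]
The choice $y=Gx$ in the plus case of (\ref{eq:a}) gives
\begin{equation}
|x-Gx|^2<\delta(x)\qquad(x\ne0).
\label{eq:G}
\end{equation}
In particular $\|L\|<1$, and on the circle
\[
\Psi(\zeta):=I-L^TL+(\zeta I-A)^*(\zeta I-A)=2I-\bar\zeta A-\zeta A^T-C^TC>0 .
\]

Let $(x_k)$ be any two-sided square-summable sequence. Put $r_k=x_k-Ax_{k-1}$ and $\psi_k=\delta(x_k)+|r_k|^2$. The minus case of (\ref{eq:a}) and a direct expansion give, respectively,
\begin{align*}
|Ax_k|_{H_-}^2+|Cx_k|^2&\le|Ax_{k-1}|_{H_-}^2+2\re\,r_k^*Gx_k,\\
|Ax_k|^2+|Cx_k|^2&=|Ax_{k-1}|^2+2\re\,r_k^*x_k-\psi_k .
\end{align*}
By (\ref{eq:G}), $2\re\,r_k^*(Gx_k-x_k)\le\psi_k$. Subtracting the two relations and summing over $k\le0$ therefore yields
\[
|Ax_0|_{H_-}^2-|Ax_0|^2\le2\sum_{k\le0}\psi_k .
\]
Fix $d$ and let $b=B_1d$. Inequality (\ref{eq:b}) with $v=Ax_0$ now gives
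\[
2\re\,b^*Ax_0+|b|^2\le d^*Qd+2\sum_{k\le0}\psi_k .
\]
Adding $2\re\,b^*r_1\le|b|^2+\psi_1$, we obtain
\[
2\re\,b^*x_1\le d^*Qd+2\sum_k\psi_k .
\]
In terms of $\hat x(\zeta)=\sum x_k\zeta^{-k}$, we have $x_1=\int\zeta\hat x\,dm$ and $\sum\psi_k=\int\hat x^*\Psi\hat x\,dm$. The choice $\hat x=\frac12\bar\zeta\Psi^{-1}b$ proves
\begin{equation}
\int B_1^T\Psi^{-1}B_1\,dm\le2Q .
\label{eq:Psi}
\end{equation}

Next we construct a splitting. Define
\[
R=(I-LL^T)^{1/2},\quad \Lambda=\Psi(\zeta)^{-1}B_1,\quad
U=\begin{bmatrix}\zeta\Lambda\\ C\Lambda\end{bmatrix},\quad \Xi=\Lambda-L^TU .
\]
Since $R^2U=U-L(\Lambda-\Xi)$ and $(\zeta I-A)\Lambda+\zeta\Xi=\zeta\Psi\Lambda$, we have
\begin{equation}
\begin{bmatrix}\zeta B_1\\0\end{bmatrix}=R^2U+\begin{bmatrix}\zeta I-A\\-C\end{bmatrix}\Xi .
\label{eq:bez}
\end{equation}
Multiplying (\ref{eq:bez}) on the left by $U^*$ gives
\begin{equation}
B_1^T\Psi^{-1}B_1=(RU)^*(RU)+\Xi^*\Xi .
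\label{eq:norms}
\end{equation}
Let $O(z)=C(zI-A)^{-1}$ and $\Theta(z)=[\,O(z)\ \ I\,]R$. From $[\,O\ \ I\,]L=zO$ we get $\Theta\Theta^*=I$ on the circle. Multiplying (\ref{eq:bez}) on the left by $\bar\zeta\,[\,O(z)\ \ I\,]$ gives
\[
M_1(z)=\Theta(z)\,\bar\zeta RU(\zeta)-(z-\zeta)\,\bar\zeta O(z)\Xi(\zeta).
\]
The observability Gramian $\int O^*O\,dm$ is at most $I$, because $\|L\|\le1$. Hence (\ref{eq:Psi}) and (\ref{eq:norms}) give $N(M_1)\le2\tr Q$.

{\it Upper bound.} Take a maximizer in Theorem~\ref{thm:dual}. Put $W=\Pi Z$ and $E=(I-\Pi)Z$, so that $W^*W+E^*E=I$.

We may assume that $W$ has spectral radius less than one. To see this, suppose $Wf=\lambda f$ with $|\lambda|=1$ and $f\ne0$. Then $\Pi f=f$ and $Zf=\lambda f$, so the line through $f$ reduces both operators. Since $|\langle Z^kd_i,f\rangle|$ is independent of $k$, Bessel's inequality gives $f\perp d_i$. The components along $f$ therefore contribute $|M_0(\bar\lambda)p_f|^2-|p_f|^2\le0$ to the objective, and we can discard this line. Doing so lowers the rank of $\Pi$, so the process ends.

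It follows that $\sum_{k\ge0}\|EW^kf\|^2=\|f\|^2$ for every $f$. Equivalently, $\Phi(z)=E(I-zW)^{-1}$ satisfies
\begin{equation}
\int\|\Phi(z)f\|^2dm(z)=\|f\|^2 .
\label{eq:iso}
\end{equation}
For $k\ge0$ define
\[
\bigl(x(-k),p(-k),d(-k)\bigr)=\bigl(EW^kx,EW^kp,EW^kd\bigr).
\]
By (\ref{eq:test}), these sequences satisfy $x(k+1)=Ax(k)+Bp(k)+B_1d(k)$ for $k<0$. Continue the trajectory with zero inputs at positive times. It is square summable, the added times contribute nonnegative terms to the objective, and its noise input has transform $\Phi(z)d$. Parseval's identity and (\ref{eq:square}) give
\begin{equation}
\gamma_V^2\le\int\|M_P(z)\Phi(z)d\|^2dm(z).
\label{eq:up}
\end{equation}

We also need
\begin{equation}
\|\Phi(z)(I-zZ)\|\le2\qquad(|z|=1).
\label{eq:two}
\end{equation}
For $g$ in the range of $I-\Pi$, put $f=(I-zW)^{-1}g$. The sum $f=zWf+g$ is orthogonal, so
\[
\|\Phi(z)g\|^2=\|f\|^2-\|Wf\|^2=\|g\|^2 .
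\]
Thus $\|\Phi(z)E\|\le1$, and (\ref{eq:two}) follows from $\Phi(z)(I-zZ)=E-z\Phi(z)E$.

For a square-integrable function $f(\zeta)=\sum f_k\zeta^{-k}$ with $n_d$ columns, define $Jf=\sum f_kZ^kd$. If $f$ has values in operators into ${\cal E}$, then $Jf\in{\cal E}\otimes\cK$. Orthonormality gives $\|Jf\|^2=\int|f|^2dm$, and $J(\zeta f)=Z^{-1}Jf$. Apply $J$, in the variable $\zeta$, to any splitting of $M_P$ of finite cost:
\[
M_P(z)d=\Theta(z)J\alpha-(I-zZ)Z^{-1}J\beta(z,\cdot).
\]
Now apply $\Phi(z)$, which acts on $\cK$ and so commutes with $\Theta(z)$. By (\ref{eq:iso}), (\ref{eq:up}) and (\ref{eq:two}),
\[
\gamma_V\le\Bigl(\int|\alpha|^2dm\Bigr)^{1/2}+2\Bigl(\iint|\beta|^2dm\,dm\Bigr)^{1/2}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The main result replaces the infimum over splittings by the capacity integral.

\begin{thm}
\label{thm:main}
Under (\ref{eq:adm}),
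\[
\frac{1-\mu^2}{4}\,{\cal C}(|M_P|^2)\ \le\ \frac14\,{\cal C}(|M_1|^2)\ \le\ \gamma_V^2\ \le\ 5n_d\,{\cal C}(|M_P|^2).
\]
\end{thm}

\begin{proof}
The first inequality follows from $(1-\mu^2)|M_P|^2\le|M_1|^2$. By Theorem~\ref{thm:split}, it remains to show that, for continuous $T$ and $\phi=|T|^2$,
\[
\tfrac12\,{\cal C}(\phi)\le N(T)\le n_d\,{\cal C}(\phi).
\]
A splitting gives $\phi(z)\le2|\alpha(\zeta)|^2+2|z-\zeta|^2|\beta(z,\zeta)|^2$. Taking $\rho=2|\alpha(\zeta)|^2$ in (\ref{eq:sharp}) and integrating over $\zeta$ proves the left inequality.

For the right inequality, let ${\cal E}=L^2(0,\infty;{\bf C}^{n_d})$ and let $\rho(\zeta)$ be the minimizer in (\ref{eq:sharp}). Define
\[
\alpha(\zeta)c={\bf 1}_{(0,\rho(\zeta))}\,c,\qquad
\Theta(z)f=\frac{T(z)}{\phi(z)}\int_0^{\phi(z)}f(s)\,ds,
\]
with $\Theta(z)=0$ where $\phi(z)=0$. Then $\|\Theta(z)\|\le1$ and $|\alpha(\zeta)|^2=n_d\rho(\zeta)$. The remainder is $T-\Theta\alpha=T(\phi-\rho)_+/\phi$, and its squared norm is at most $(\phi-\rho)_+$. Dividing it by $z-\zeta$ defines $\beta$. By (\ref{eq:sharp}), this splitting costs at most $n_d\,{\cal C}(\phi)$.
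\end{proof}

The capacity integral can be compared with familiar norms. For a constant real contraction $\Delta$ commuting with $X$, let $T_\Delta$ be the transfer matrix of (\ref{eq:loop}) from $d$ to $e$. The nominal case $\Delta=0$ is always included.

\begin{thm}
\label{thm:H4}
Under (\ref{eq:adm}), every such $\Delta$ satisfies
\begin{equation}
\gamma_V^2\ge\frac1{4\pi}\,\|T_\Delta\|_4^2 .
\label{eq:H4}
\end{equation}
If there is no uncertainty and $n_d=1$, the closed-loop transfer matrix $T$ also satisfies
\begin{equation}
\gamma_V^2\le\min\bigl\{\|T\|_\infty^2,\ 10\sqrt n\,\|T\|_2\|T\|_\infty\bigr\}.
\label{eq:order}
\end{equation}
\end{thm}

\begin{proof}
We first show that every open set $S$ satisfies
\begin{equation}
\cp(S)\ge\sqrt{m(S)}/\pi .
\label{eq:caplow}
\end{equation}
The set $\Omega=\{\zeta:\nu_\zeta(S)>1\}$ is open by Fatou's lemma, and it contains $S$. Also $\cp(S)\ge m(\Omega)$, so we may assume $m(\Omega)<1$. Each component $\Omega_i$ is an arc whose endpoints $\zeta_1,\zeta_2$ lie outside $\Omega$. For $z\in\Omega_i$ we have $|z-\zeta_1|+|z-\zeta_2|\le2\pi m(\Omega_i)$, and hence
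\[
|z-\zeta_1|^{-2}+|z-\zeta_2|^{-2}\ge\frac{2}{\pi^2m(\Omega_i)^2}.
\]
The integral of the left side over $S\cap\Omega_i$ is at most $2$. Thus $m(S\cap\Omega_i)\le\pi^2m(\Omega_i)^2$, and summing over $i$ proves (\ref{eq:caplow}).

Minkowski's inequality, applied to $\phi=\int_0^\infty{\bf 1}_{\{\phi>t\}}dt$, now gives
\[
\Bigl(\int\phi^2dm\Bigr)^{1/2}\le\int_0^\infty\sqrt{m\{\phi>t\}}\,dt\le\pi\,{\cal C}(\phi).
\]
The loop closed by $\Delta$ is well posed because $\|D\|<1$, and its scaled signals satisfy $|p|\le|X^{-1/2}q|$. Substitution in (\ref{eq:a}) shows that the same $H_\pm,G,Q$ are feasible for this frozen loop, with output $e$ and no uncertainty. Theorem~\ref{thm:main} applied to the frozen loop proves (\ref{eq:H4}).

The bound $\gamma_V\le\|T\|_\infty$ follows from (\ref{eq:iso}) and (\ref{eq:up}). For the other bound, let $S$ be an arc with $m(S)=\ell$. At angular distance $\theta$ from $S$ we have $\nu_\zeta(S)\le\pi^2\ell/(4\theta^2)$. Hence
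\[
\cp(S)\le\ell+\frac1\pi\int_0^\infty\min\Bigl\{1,\frac{\pi^2\ell}{4\theta^2}\Bigr\}d\theta=\ell+\sqrt\ell\le2\sqrt\ell .
\]
The set $\{|T|^2>t\}$ is the positivity set of a real trigonometric polynomial of degree at most $n$, so it consists of at most $n$ arcs. Subadditivity and two uses of the Cauchy--Schwarz inequality give
\[
{\cal C}(|T|^2)\le2\sqrt n\int_0^{\|T\|_\infty^2}\sqrt{m\{|T|^2>t\}}\,dt\le2\sqrt n\,\|T\|_\infty\|T\|_2 .
\]
Theorem~\ref{thm:main} completes the proof.
\end{proof}

A standard refinement of slack conditions introduces a scalar $\xi\in(-1,1)$ to be tuned by a line search \cite{MBOP,EPA}. In the present setting, it keeps (\ref{eq:lmi2}) and replaces (\ref{eq:lmi1}) by $P_\pm>0$ and
\begin{equation}
|\lambda|_{P_\pm}^2-|\eta|_{P_\pm}^2+|w|^2+2(\eta-A^T\lambda-C^Tw)^TV(\eta-\xi\lambda)>|B^T\lambda+D^Tw|^2
\label{eq:tuned}
\end{equation}
for all real $(\eta,\lambda,w)\ne0$. For $\xi=0$ this is a Schur complement of (\ref{eq:lmi1}). Tuning only introduces a frequency weight into the lower bound.

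\begin{thm}
\label{thm:tuned}
If (\ref{eq:lmi2}) and (\ref{eq:tuned}) hold with $P_\pm>0$ for some $\xi\in(-1,1)$, then
\[
\gamma^2\ge\frac1{4\pi}\Bigl(\int|M_1(z)|^4\,|{\rm Im}\,z|\,dm(z)\Bigr)^{1/2}.
\]
\end{thm}

\begin{proof}
Replace the right side of (\ref{eq:tuned}) by zero. Put $\sigma=\sqrt{1-\xi^2}$ and substitute
\[
\eta=(\tilde\eta+\xi\tilde\lambda)/\sigma,\qquad \lambda=(\tilde\lambda+\xi\tilde\eta)/\sigma .
\]
This preserves $|\lambda|_{P_\pm}^2-|\eta|_{P_\pm}^2$. The result is the case $\xi=0$, without uncertainty, for
\[
\tilde V=(I-\xi A)V,\qquad \tilde A=(A-\xi I)(I-\xi A)^{-1},\qquad \tilde C=\sigma C(I-\xi A)^{-1}.
\]
The inverse exists because $\tilde V+\tilde V^T>P_\pm>0$. With $z=(s+\xi)/(1+\xi s)$,
\[
\tilde C(sI-\tilde A)^{-1}B_1=\frac{\sigma}{1+\xi s}\,M_1(z).
\]
Since $|dz/ds|=\sigma^2/|1+\xi s|^2=|1-\xi z|^2/\sigma^2$, the fourth power of the ${\cal H}_4$ norm of this function is
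\[
\int|M_1(z)|^4\,\frac{|1-\xi z|^2}{1-\xi^2}\,dm(z).
\]
On the circle, $2\xi\re z+(1-\xi^2)|{\rm Im}\,z|\le1+\xi^2$ by the Cauchy--Schwarz inequality. The weight is therefore at least $|{\rm Im}\,z|$, and (\ref{eq:H4}) applies.
\end{proof}

For example, $T(z)=1/(z^2+a)$ has $\|T\|_2^2=1/(1-a^2)$. As $a\uparrow1$, its modulus has order $(1-a)^{-1}$ on arcs of length $1-a$ around $\pm j$. Thus $\gamma/\|T\|_2\ge c(1-a)^{-1/4}$, with $c>0$ independent of $\xi$.

\section{Illustrative Examples}
\label{sec:ex}

The preceding estimates concern a given closed loop. The two examples below show that optimizing the controller does not remove the loss. Both use the untuned condition of \cite{Wu}.

\subsection{Fast-Sampled Systems}

The examples of \cite{Wu} are discretized continuous-time plants. Consider any plant
\begin{gather*}
\dot x=A^cx+B_0^cp+B_1^cd+B_2^cu,\\
q=C_0x+D_{00}p+D_{02}u,\qquad e=C_1x+D_{10}p+D_{12}u,
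\end{gather*}
with all inputs sampled by a zero-order hold of period $h$. Let $T_{ed}$ and $T_{eu}$ be its nominal open-loop transfer matrices from $d$ and $u$ to $e$. We make two assumptions.
\begin{description}
\item[(A1)] Some gain $u=Fx$ stabilizes the continuous-time plant and, for some scaling $X$, makes the scaled ${\cal H}_\infty$ norm from $p$ to $q$ less than one.
\item[(A2)] For some real $\omega_0$ with $j\omega_0$ not an eigenvalue of $A^c$, the matrix $T_{eu}(j\omega_0)$ has full column rank, and its range does not contain the range of $T_{ed}(j\omega_0)$.
\end{description}
Assumption (A2) holds, for instance, whenever $e=(x,u)$ and $B_1^c\ne0$.

\begin{thm}
\label{thm:sample}
Under (A1) and (A2), as $h\to0$,
\[
\inf\gamma_V=\Theta(h^{1/4}),\qquad \inf\gamma_P=\Theta(h^{1/2}),
\]
where the infima are over state-feedback gains and scalings. The lower bounds hold for every linear controller, gain-scheduled or not, that gives a closed loop of the form (\ref{eq:loop}).
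\end{thm}

\begin{proof}
Let $T_{ed}^h,T_{eu}^h$ be the sampled open-loop transfer matrices. At $z=e^{j\omega h}$ they converge to $T_{ed}(j\omega),T_{eu}(j\omega)$, uniformly for $\omega$ near $\omega_0$. At $\Delta=0$, every linear controller gives $T_0=T_{ed}^h+T_{eu}^hT_u$, where $T_u$ is the closed-loop map from $d$ to $u$. Project onto the orthogonal complement of the range of $T_{eu}^h$. By (A2), $|T_0|\ge c$ on an arc of measure at least $ch$, where $c>0$ depends on neither the controller nor small $h$. The lower bounds follow from (\ref{eq:H4}) and $\gamma_P\ge\|T_0\|_2$.

For the upper bounds, take $F$ and $X$ from (A1). Multiplying $X$ by a small positive number makes the scaled continuous-time norm from $p$ to $(q,e)$ less than one. Let $(\bar A,\bar B,C,D)$ realize that scaled closed loop. The bounded real lemma provides $H>0$ and $\epsilon>0$ such that
\begin{equation}
2x^TH(\bar Ax+\bar Bp)+|Cx+Dp|^2-|p|^2+\epsilon^2\bigl(|x|_H^2+|p|^2\bigr)<0
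\label{eq:cbrl}
\end{equation}
for all real $(x,p)\ne0$. The sampled loop has $A=I+h\bar A+O(h^2)$, $B=h\bar B+O(h^2)$ and $B_1=O(h)$. Hence the quadratic form $(|Ax+Bp|_H^2-|x|_H^2)/h$ converges to the first term of (\ref{eq:cbrl}). Choose
\[
G=H_+=H/h,\qquad H_-=H_+/(1-s),\qquad s=\epsilon\sqrt h .
\]
The minima over $y$ of the right sides of (\ref{eq:a}) are $|x|_{H_+}^2$ and $(1-s^2)|x|_{H_-}^2$. Since $s^2H_-\to\epsilon^2H$, both inequalities hold for small $h$. Moreover $P_+-P_-=\epsilon h^{3/2}H^{-1}$, so (\ref{eq:lmi2}) holds with $\tr Q=O(h^{1/2})$.

The same limit shows that $\mu^2\le1-\epsilon^2$ for small $h$. Therefore
\[
\gamma_P^2\le\epsilon^{-2}\|M_1\|_2^2\le\epsilon^{-2}\tr(B_1^TH_+B_1)=O(h).
\]
\end{proof}

If $B_1$ is divided by $\sqrt h$, to model continuous-time white noise of fixed intensity, the best analysis bound stays bounded. The optimal value of the synthesis LMI then diverges like $h^{-1/4}$.

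\subsection{Delay-Line System}

The second example shows that the controller itself can be poor. Let $10\le\kappa<n$ and $a=1-\kappa/n$. Consider the plant without uncertainty
\begin{gather*}
x_1(k+1)=d(k)+u(k),\qquad x_{i+1}(k+1)=x_i(k)\quad(1\le i<n),\\
e(k)=x_n(k)-a\,u(k).
\end{gather*}
Without control, its transfer function is $z^{-n}$. The gain $u=ax_n$ gives $T(z)=(1-a^2)/(z^n-a)$, for which
\begin{equation}
\|T\|_2^2=1-a^2\le2\kappa/n,\qquad \|T\|_\infty\le2 .
\label{eq:good}
\end{equation}

\begin{thm}
\label{thm:delay}
For this plant, $u=0$ gives $\gamma_V\le1$. Every stabilizing static or dynamic linear state-feedback controller gives $\gamma_V\ge1-5/(4n)$. If such a controller has $\gamma_V\le1+3/(4n)$, its closed loop satisfies
\begin{equation}
\|T\|_2\ge1-\frac4{\kappa-5/4}.
\label{eq:bad}
\end{equation}
For $\kappa=10$, this is at least $\sqrt n/9$ times the optimal ${\cal H}_2$ norm. For $\kappa=\sqrt n\to\infty$, these closed loops satisfy $\|T-z^{-n}\|_2\to0$, while the optimal ${\cal H}_2$ norm tends to zero.
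\end{thm}

\begin{proof}
The first assertion follows from (\ref{eq:order}). For any of the stated controllers, $T=z^{-n}+(z^{-n}-a)T_u$ with $T_u$ stable and strictly proper. Write $T=\sum_{k\ge1}t_kz^{-k}$, and retain every $n$th coefficient:
\[
f(s)=\sum_{i\ge1}t_{in}s^i .
\]
The form of $T$ shows that $f(s)-s$ is $s-a$ times a function analytic on the closed unit disc. Thus $f(0)=0$ and $f(a)=a$.

We construct a test for Theorem~\ref{thm:dual}. Let $\cK$ have the orthonormal basis $\varepsilon_k$, indexed by the integers, and put $Z\varepsilon_k=\varepsilon_{k+1}$ and $d=\varepsilon_0$. Fix $|\lambda|=1$, let $\theta=\pi/(2n)$, and define
\[
b_k=\cos(k\theta)\,\varepsilon_k+\lambda\sin(k\theta)\,\varepsilon_{k-n}\qquad(0\le k\le n).
\]
Then $b_0=d$ and $b_n=\lambda d$. The unit vectors $b_0,\ldots,b_{n-1}$ are supported on distinct residue classes modulo $n$. Let $\Pi$ project onto their span. Then $W=\Pi Z$ satisfies
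\[
Wb_k=(\cos\theta)\,b_{k+1}\qquad(0\le k<n).
\]
For the closed-loop matrices, $x=\sum_{k\ge1}A^{k-1}B_1W^kd$ solves (\ref{eq:test}), and $Cx=\sum t_kW^kd$. The component of $Cx$ along $d$ is $f(\lambda r)$, where
\[
r=\cos^n\theta\ge1-\frac{\pi^2}{8n}\ge1-\frac5{4n}>a .
\]
Theorem~\ref{thm:dual} therefore gives $|f(\lambda r)|\le\gamma_V$ whenever $|\lambda|=1$.

The function $g(s)=f(rs)/s$ is analytic and bounded by $\gamma_V$ on the unit disc. It has $g(0)=rt_n$ and $g(a/r)=r$. In particular $\gamma_V\ge r$, which is the second assertion. Harnack's inequality for the nonnegative harmonic function $\gamma_V-\re g$ gives
\[
\gamma_V-rt_n\le\frac{r+a}{r-a}\,(\gamma_V-r),\qquad\hbox{and so}\qquad
1-t_n\le\frac{2(\gamma_V-r)}{r-a}.
\]
If $\gamma_V\le1+3/(4n)$, then $\gamma_V-r\le2/n$, while $r-a\ge(\kappa-5/4)/n$. Since $\|T\|_2\ge t_n$, this proves (\ref{eq:bad}).

For $\kappa=10$, the right side of (\ref{eq:bad}) exceeds $0.54$, and (\ref{eq:good}) bounds the optimum by $\sqrt{20/n}$. For $\kappa=\sqrt n$, use (\ref{eq:good}) and
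\[
\|T-z^{-n}\|_2^2=\|T\|_2^2+1-2t_n\le\gamma_V^2+1-2t_n .
\]
\end{proof}

For $\kappa=10$, the closed loop in (\ref{eq:good}) also shows that the factor $\sqrt n$ in (\ref{eq:order}) has the correct order. Its ${\cal H}_4$ norm tends to zero while $\gamma_V$ does not, so Theorem~\ref{thm:main} is strictly stronger than the ${\cal H}_4$ bound.

Conclusion (\ref{eq:bad}) does require accurate minimization. For state feedback without uncertainty, take a nearly optimal solution of the synthesis LMI. Average it with a solution $V=P_+=P_-$ of (\ref{eq:lmi1}) for a nearly ${\cal H}_2$-optimal gain, with $P_+^{-1}$ close to the observability Gramian. The average halves $P_+-P_-$ and retains at least half of the second $P_+$. The resulting gain is thus within a factor arbitrarily close to $\sqrt2$ of optimal for both $\gamma_V$ and $\|T\|_2$. The certified bound remains subject to Theorem~\ref{thm:main}.

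\section{Conclusion}
\label{sec:conc}

Sharing a slack matrix between the two Lyapunov inequalities changes the performance measure. Up to the factors $(1-\mu^2)/4$ and $5n_d$, it replaces arc length by a capacity in the squared robust ${\cal H}_2$ bound. No choice of controller or scaling lets the condition certify less than a fixed multiple of the closed-loop ${\cal H}_4$ norm, and a weighted version of this barrier persists under scalar tuning. The examples show that the loss affects both the certified bound and the minimizing controller.

These are limits of the common-slack condition, and they do not exclude better synthesis methods. The constants in Theorem~\ref{thm:main} are not claimed to be optimal, and its two sides separate as $\mu\to1$, where only the dual formula of Theorem~\ref{thm:dual} remains exact. An explicit estimate that is uniform in $\mu$ is left open, as is the corresponding question for matrix-valued tuning parameters.

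\end{document}
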